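# Conic SOS-Convexity Has an Exact Semidefinite Test Only for Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Conic sum-of-squares convexity (SOS-convexity) of a polynomial map is a hypothesis under which, subject to a regularity condition, convex cone programs have exact conic relaxations. We ask whether this hypothesis can itself be checked by semidefinite programming, as it can for real polynomials. For every closed and convex cone $K$ and all $n\ge2$ and $d\ge4$, we show that the $K$-SOS-convex maps of degree at most $d$ in $n$ variables form a semidefinite representable set if and only if $K$ is polyhedral. We do this by transporting one explicit bivariate quartic map from the second-order cone to an arbitrary non-polyhedral semialgebraic cone. Consequently, in this range, the known test of uniform conic SOS-convexity is exact only for simplicial cones. We also show that recognizing $K$-SOS-convex quartic maps, with the number of variables part of the input, is co-NP-hard for every fixed non-polyhedral convex cone $K$ that is closed, has nonempty interior and is semialgebraic over the rationals. This includes the cone of $2\times2$ positive semidefinite matrices.

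**Keywords** Conic SOS-convexity · Convex polynomial optimization · Semidefinite representation · Computational complexity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C60 · 14P10

## 1 Introduction

Deciding convexity of a quartic polynomial is NP-hard [1]. The notion of SOS-convexity [2,3] is useful because it has two properties at once: it leads to exact relaxations, and it can be verified by one semidefinite program.

Nie [4] extended SOS-convexity to matrix polynomials. Jeyakumar and Li [5] extended it to polynomial maps $G$ and arbitrary closed and convex cones $K$, by requiring $\langle\lambda,G\rangle$ to be SOS-convex for every $\lambda$ in the dual cone. They showed that the first property survives under regularity conditions. Matrix SOS-convexity has since been used as a hypothesis for tight relaxations [6]. The second property is less clear, because the definition contains one semidefinite program for each $\lambda$. For this reason, both [4] and [5] introduce a stronger, *uniform* notion, which one semidefinite program can verify.

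The known obstacles to verification need large cones. Nie [4] proved NP-hardness for quadratic matrix polynomials whose order grows with the input. He also used Choi's biquadratic form [7] to give a $3\times3$ matrix polynomial in three variables for which the uniform test fails. The same form, combined with the results of Scheiderer [8] and Fawzi [9, Theorem 3], excludes semidefinite representations for matrices of order at least three in at least three variables. These arguments use quadratic maps. They cannot apply to the three-dimensional second-order cone, for which quadratic maps do have an exact test (see Remark 3.1). They also leave open the complexity for a fixed cone.

The aim of this paper is to determine the cones for which conic SOS-convexity can be checked by semidefinite programming. We obtain the following results.

- (i) For $n\ge2$ and $d\ge4$, the $K$-SOS-convex maps of degree at most $d$ in $n$ variables form a semidefinite representable set exactly when $K$ is polyhedral. If $K$ is not polyhedral, then no semidefinite representable set even lies between these maps and the $K$-convex maps. Neither bound on $n$ and $d$ can be lowered.
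- (ii) Consequently, in the same range, and among the self-dual cones for which [5] defines it, uniform $K$-SOS-convexity agrees with $K$-SOS-convexity exactly when $K$ is simplicial.
- (iii) Fix a non-polyhedral closed and convex cone $K$ that has nonempty interior and is semialgebraic over $\mathbb Q$. Then recognizing $K$-SOS-convex quartic maps in arbitrarily many variables is co-NP-hard. This remains true if every input is promised to be either $K$-SOS-convex or not $K$-convex.

The paper is organized as follows. Section 2 constructs the bivariate quartic map and relates non-polyhedral cones to the second-order cone. Section 3 proves (i) and (ii). Section 4 proves (iii).

## 2 Conic SOS-Convexity and the Second-Order Cone

In this section we fix the notation and establish the two results about the second-order cone on which the rest of the paper depends.

Throughout, $K$ is a closed and convex cone in $\mathbb R^m$, with dual cone $K^\oplus$ and relative interior $\operatorname{ri}K$. The set of sums of squares of polynomials in $x$ is denoted by $\Sigma^2[x]$. For a polynomial map $G=(G_1,\dots,G_m)$ on $\mathbb R^n$, put
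$$H_G(x,y):=\big(y^T\nabla^2G_1(x)y,\dots,y^T\nabla^2G_m(x)y\big).$$

**Definition 2.1** (Conic convexity and SOS-convexity) The map $G$ is *$K$-convex* if $H_G(x,y)\in K$ for all $x,y\in\mathbb R^n$. It is *$K$-SOS-convex* if $\langle\lambda,H_G\rangle\in\Sigma^2[x,y]$ for all $\lambda\in K^\oplus$. The sets of such maps of degree at most $d$ are denoted by $\mathcal C_{n,d}(K)$ and $\mathcal S_{n,d}(K)$, respectively.

This agrees with the definition in [5] by [5, Lemma 2.2]. Clearly $\mathcal S_{n,d}(K)\subseteq\mathcal C_{n,d}(K)$. Every convex bivariate polynomial of degree at most four is SOS-convex [3, Theorem 5.6], and so
$$\mathcal S_{2,4}(K)=\mathcal C_{2,4}(K).\tag{1}$$

A set is *semidefinite representable* if it has the form $\{\pi(w):M(w)\succeq0\}$, where $\pi$ is an affine map and $M$ is an affine map into real symmetric matrices. Such sets are semialgebraic. Their class is closed under finite intersections and linear preimages, and it contains the closed cone of sums of squares of any bounded degree.

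We use two standard facts from real algebraic geometry [10]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic map on an open set is analytic on a dense open semialgebraic subset, and this subset has finitely many connected components.

For $\theta>0$ and $\tau\in\mathbb R$, let
$$L_\theta:=\Big\{v\in\mathbb R^3:\sqrt{v_2^2+v_3^2}\le\theta v_1\Big\},\qquad \mu(\tau):=(1+\tau^2,\,-2\tau,\,\tau^2-1).$$
The second-order cone $L:=L_1$ is self-dual, and it is the closed convex cone generated by the vectors $\mu(\tau)$. Moreover,
$$\langle\mu(\tau),v\rangle=(v_1+v_3)\tau^2-2v_2\tau+(v_1-v_3),\tag{2}$$
which identifies $\mathbb R^3$ with the polynomials of degree at most two in $\tau$.

### 2.1 A Bivariate Quartic Map

Define
$$g_1=x_1^4+24x_1^2x_2^2+2400x_2^4+24x_1^2+6x_2^2,\qquad g_2=6x_1^3+18x_1x_2^2,\qquad g_3=6x_1^3x_2+18x_1x_2 .$$
The next proof uses anticommuting symmetric involutions, a device familiar from the detection of quantum entanglement [11].

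**Proposition 2.1** (SOS-convexity without a uniform certificate) *Let $\theta=19/20$ and $G^*=(g_1,\theta g_2,\theta g_3)$. Then*

- (i) *$G^*$ is $L_\theta$-convex;*
- (ii) *the polynomial $\psi(\tau,u,s):=\langle\mu(\tau),H_{G^*}((u,0),(s,1))\rangle$ is not a sum of squares.*

*Proof* (i) Let $a^2+b^2=1$ and $y\ne0$. It suffices to show that $h:=\frac1{12}(H_{g_1}-aH_{g_2}-bH_{g_3})$ is nonnegative. With $R=1+x_1^2$, differentiation gives
$$h=P+x_2\big[(16x_1-6a)y_1y_2-3bx_1y_1^2\big]+x_2^2(4y_1^2+2400y_2^2),$$
$$P=(4-3ax_1+x_1^2)y_1^2-3bRy_1y_2+(1-3ax_1+4x_1^2)y_2^2 .$$

We need two bounds on $P$. In terms of the unit vectors $\alpha=(1-x_1^2,2x_1)/R$ and $\beta=(y_2^2-y_1^2,2y_1y_2)/\|y\|^2$, we have
$$2P=R\|y\|^2\big[5-3(\alpha_1\beta_1+a\alpha_2+b\beta_2)\big].$$
Each of the three products is at most half the sum of the squares of its factors. So their sum is at most $3/2$, and
$$P\ge\tfrac14R\|y\|^2.\tag{3}$$
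Next, $1-3ax_1+4x_1^2\ge0$. Also,
$$4-3ax_1+x_1^2-\tfrac9{16}b^2x_1^2-\tfrac13R=\tfrac{11}3-3ax_1+\big(\tfrac5{48}+\tfrac9{16}a^2\big)x_1^2\ge0,$$
because the discriminant is $\frac34a^2-\frac{55}{36}<0$. Hence
$$P-\tfrac9{16}b^2x_1^2y_1^2\ge\tfrac13Ry_1^2-3R|y_1y_2|.\tag{4}$$

Now split $2400=900+1500$. As $(16x_1-6a)^2\le300R$, completing squares gives
$$x_2(16x_1-6a)y_1y_2+900x_2^2y_2^2\ge-\tfrac1{12}Ry_1^2,$$
$$-3bx_1x_2y_1^2+x_2^2(4y_1^2+1500y_2^2)\ge-\Delta,\qquad \Delta:=\frac{9b^2x_1^2y_1^4}{16y_1^2+6000y_2^2}.$$
So $h\ge P-\frac1{12}Ry_1^2-\Delta$.

If $12|y_2|\le|y_1|$, then $\Delta\le\frac9{16}b^2x_1^2y_1^2$ and (4) give $h\ge(\frac13-\frac14-\frac1{12})Ry_1^2=0$. Otherwise, $16y_1^2+6000y_2^2\ge54y_1^2$, so $\Delta\le\frac16Ry_1^2$, and (3) gives $h\ge(\frac14-\frac1{12}-\frac16)Ry_1^2=0$.

(ii) Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and
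$$O_1=Z\otimes Z\otimes I_2,\qquad O_2=X\otimes I_2\otimes X,\qquad O_3=I_2\otimes X\otimes Z .$$
At the point $((u,0),(s,1))$ we have
$$H_{g_1}=30(1+u^2)(1+s^2)-18(1-u^2)(1-s^2),\quad H_{g_2}=36u(1+s^2),\quad H_{g_3}=36(1+u^2)s .$$
So, with the column vector $\omega=(1,u)\otimes(1,s)\otimes(1,\tau)$,
$$\psi=6\,\omega^T\big(5I_8-3O_1-3\theta O_2-3\theta O_3\big)\omega .$$
The $O_i$ are symmetric, traceless and pairwise anticommuting, and $O_i^2=I_8$. Thus $(O_1+O_2+O_3)^2=3I_8$, and
$$\rho:=\sqrt3\,I_8+O_1+O_2+O_3\succeq0 .$$

The values of $\omega\omega^T$ span all Kronecker products of three symmetric $2\times2$ matrices. So $\rho=\sum_jc_j\,\omega(\zeta_j)\omega(\zeta_j)^T$ for finitely many points $\zeta_j$ and real numbers $c_j$. The functional $\ell(f)=\sum_jc_jf(\zeta_j)$ then satisfies $\ell(\omega^TA\omega)=\operatorname{Tr}(\rho A)$ for every symmetric $A$.

Suppose that $\psi$ is a sum of squares. Each squared polynomial has degree at most one in each variable, so $\psi=\omega^TA\omega$ with $A\succeq0$, and $\ell(\psi)\ge0$. However,
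$$\ell(\psi)=48(5\sqrt3-3-6\theta)=48(5\sqrt3-8.7)<0 .\qquad\square$$

*Remark 2.1* By (1), (2) and Proposition 2.1, the bivariate quartic matrix polynomial
$$\begin{pmatrix}G_1^*-G_3^*&-G_2^*\\-G_2^*&G_1^*+G_3^*\end{pmatrix}$$
is matrix SOS-convex but not uniformly matrix SOS-convex in the sense of [4].

### 2.2 Approximate Second-Order Cone Sections

We now show that a non-polyhedral semialgebraic cone looks like $L$ along a whole arc of its boundary. Rescaling at a curved boundary point is a classical idea [12].

**Lemma 2.1** *Let $K$ be semialgebraic and not polyhedral. Then there exist an open interval $J$, a semialgebraic map $\lambda:J\to K^\oplus$ and linear maps $T_{t,\epsilon}:\mathbb R^3\to\mathbb R^m$, for $t\in J$ and $\epsilon>0$, such that for each $t\in J$:*

- (i) *for each $\theta\in(0,1)$, we have $T_{t,\epsilon}(L_\theta\setminus\{0\})\subseteq\operatorname{ri}K$ for all small $\epsilon$;*
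- (ii) *for each $\tau\in\mathbb R$, we have $T_{t,\epsilon}^T\lambda(t+\epsilon\tau)\to\mu(\tau)$ as $\epsilon\to0$.*

*Proof* As $K$ is not a subspace, there is a unit vector $e\in\operatorname{ri}K$, and $-e\notin K$. Let $E$ be the orthogonal complement of $e$ in the span of $K$. The function $\gamma(z)=\inf\{r:z+re\in K\}$ is finite, sublinear and semialgebraic on $E$. We have $z+re\in K$ exactly when $r\ge\gamma(z)$, and $z+re\in\operatorname{ri}K$ exactly when $r>\gamma(z)$.

Let $U\subseteq E$ be a dense open semialgebraic set on which $\gamma$ is analytic. Suppose that $\nabla^2\gamma=0$ on $U$. Then $\gamma$ agrees with an affine minorant on each of the finitely many components of $U$. By continuity, $\gamma$ is the maximum of these minorants, and so $K$ is polyhedral, a contradiction.

Hence there are $\bar z,q\in E$ and an open interval $J$ such that $\bar z+Jq\subseteq U$ and $\varphi(t):=\gamma(\bar z+tq)$ satisfies $\varphi''>0$ on $J$. Put
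$$k(t)=\bar z+tq+\varphi(t)e,\qquad\lambda(t)=e-\nabla\gamma(\bar z+tq).$$
Since $\gamma$ is sublinear, $\lambda(t)\in K^\oplus$, and Euler's identity gives
$$\langle\lambda(t'),k(t)\rangle=\varphi(t)-\varphi(t')-\varphi'(t')(t-t').\tag{5}$$
For $v\in\mathbb R^3$, write $(c_0,c_1,c_2)=(v_1+v_3,\,v_2,\,v_1-v_3)$ and define
$$T_{t,\epsilon}v=\frac{2}{\epsilon^2\varphi''(t)}\Big[c_0k(t)+\epsilon c_1k'(t)+\frac{\epsilon^2}{2}c_2k''(t)\Big].$$

To prove (i), it is enough by homogeneity to consider the compact set of $v\in L_\theta$ with $c_0=1$. On this set, $c_2-c_1^2=v_1^2-v_2^2-v_3^2>0$. The bracket equals $z+re$ with $z=\bar z+(t+\epsilon c_1)q$ and
$$r-\gamma(z)=\tfrac12\epsilon^2\varphi''(t)(c_2-c_1^2)+O(\epsilon^3),$$
uniformly in $v$. So (i) holds.

To prove (ii), let $t'=t+\epsilon\tau$. By (5) and its derivatives in $t$, the inner products of $\lambda(t')$ with $k(t)$, $k'(t)$ and $k''(t)$ are
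$$\tfrac12\epsilon^2\tau^2\varphi''(t)+O(\epsilon^3),\qquad-\epsilon\tau\varphi''(t)+O(\epsilon^2),\qquad\varphi''(t).$$
Thus $\langle\lambda(t'),T_{t,\epsilon}v\rangle\to c_0\tau^2-2c_1\tau+c_2$, which is $\langle\mu(\tau),v\rangle$ by (2). $\square$

## 3 Semidefinite Representations of Conic SOS-Convexity

In this section we characterize the cones $K$ for which $\mathcal S_{n,d}(K)$ is semidefinite representable. We begin with a necessary condition for representability. It is a variant of the obstruction of Scheiderer [8], in the form given by Fawzi [9], and it rests on the factorization theorem of [13]. We include a proof because our functionals are not polynomial in their parameters, and the relevant polynomial appears only as a limit.

**Lemma 3.1** (Rescaled limits are sums of squares) *Let $\mathcal A$ be a nonempty semidefinite representable set, and let $\Xi\subseteq\mathbb R^k$ be nonempty, open and semialgebraic. Let $(\ell_\xi)_{\xi\in\Xi}$ be a semialgebraic family of linear functionals that are nonnegative on $\mathcal A$. Then there is $\xi_0\in\Xi$ with the following property. If $G_\epsilon\in\mathcal A$ for all small $\epsilon>0$, and*
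$$\lim_{\epsilon\to0}\ell_{\xi_0+\epsilon\zeta}(G_\epsilon)=\psi(\zeta)\in\mathbb R\quad\text{for all }\zeta\in\mathbb R^k,$$
*then $\psi\in\Sigma^2[\zeta]$.*

*Proof* Write $\mathcal A=\{\pi(w):M(w)\succeq0\}$. After restricting $w$ to the affine hull of the feasible set and removing the common kernel of the matrices $M(w)$, we may assume that $M(w)\succ0$ for some $w$. By semidefinite programming duality, for each $\xi$ there are a square matrix $F(\xi)$ and a number $\beta(\xi)$ such that
$$\ell_\xi(\pi(w))=\operatorname{Tr}\big(F(\xi)^TM(w)F(\xi)\big)+\beta(\xi)^2\quad\text{for all }w.$$
We may choose $F$ and $\beta$ to be semialgebraic. They are then analytic on an open ball in $\Xi$, whose center we call $\xi_0$. Let $V$ be the space of functions on this ball spanned by $\beta$ and the entries of $F$. For every $G\in\mathcal A$, the function $\xi\mapsto\ell_\xi(G)$ is a sum of squares of elements of $V$.

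Choose a basis $f_1,\dots,f_N$ of $V$ adapted to the filtration by order of vanishing at $\xi_0$. Let $d_i$ be the order of $f_i$, and let $\bar f_i$ be the Taylor term of degree $d_i$ of $f_i$. The polynomials $\bar f_1,\dots,\bar f_N$ are then linearly independent, and
$$f_i^\epsilon(\zeta):=\epsilon^{-d_i}f_i(\xi_0+\epsilon\zeta)\to\bar f_i(\zeta).$$
There are matrices $Q_\epsilon\succeq0$ such that
$$\ell_{\xi_0+\epsilon\zeta}(G_\epsilon)=f^\epsilon(\zeta)^TQ_\epsilon f^\epsilon(\zeta)$$
whenever $\xi_0+\epsilon\zeta$ lies in the ball.

Pick points $\zeta_1,\dots,\zeta_N$ for which $W=[\bar f(\zeta_1),\dots,\bar f(\zeta_N)]$ is invertible, and let $W_\epsilon=[f^\epsilon(\zeta_1),\dots,f^\epsilon(\zeta_N)]$. The positive semidefinite matrices $W_\epsilon^TQ_\epsilon W_\epsilon$ have convergent diagonals, so they stay bounded as $\epsilon\to0$. Since $W_\epsilon\to W$, the matrices $Q_\epsilon$ also stay bounded. Any cluster point $Q\succeq0$ satisfies $\psi=\bar f^TQ\bar f$. $\square$

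**Theorem 3.1** (Exact semidefinite tests and polyhedral cones) *Let $K$ be a closed and convex cone in $\mathbb R^m$, and let $n\ge2$ and $d\ge4$. Then the following statements are equivalent:*

- (i) *$K$ is polyhedral;*
- (ii) *$\mathcal S_{n,d}(K)$ is semidefinite representable;*
- (iii) *there is a semidefinite representable set $\mathcal A$ with $\mathcal S_{n,d}(K)\subseteq\mathcal A\subseteq\mathcal C_{n,d}(K)$.*

*Proof* [(i) ⇒ (ii)] Let $a_1,\dots,a_r$ generate $K^\oplus$. Then $G$ is $K$-SOS-convex exactly when $\langle a_j,H_G\rangle\in\Sigma^2[x,y]$ for $j=1,\dots,r$.

[(ii) ⇒ (iii)] Take $\mathcal A=\mathcal S_{n,d}(K)$.

[(iii) ⇒ (i)] Intersect $\mathcal A$ with the space of maps of degree at most four that depend only on $x_1$ and $x_2$. By (1), the intersection is $\mathcal C_{2,4}(K)$, which is therefore semidefinite representable. In particular, $K=\{k:x_1^2k\in\mathcal C_{2,4}(K)\}$ is semialgebraic.

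Suppose that $K$ is not polyhedral, and take $J$, $\lambda$ and $T_{t,\epsilon}$ from Lemma 2.1. For $(t,u,s)\in J\times\mathbb R^2$, the functional
$$\ell_{(t,u,s)}(G):=\big\langle\lambda(t),H_G((u,0),(s,1))\big\rangle$$
is nonnegative on $\mathcal C_{2,4}(K)$. Let $\xi_0=(t_0,u_0,s_0)$ be given by Lemma 3.1. With $G^*$ as in Proposition 2.1, define
$$G_\epsilon(x):=T_{t_0,\epsilon}\,G^*\Big(\frac{x_1-u_0-s_0x_2}{\epsilon},\,x_2\Big).$$
By the chain rule,
$$H_{G_\epsilon}(x,y)=T_{t_0,\epsilon}\,H_{G^*}\Big(\Big(\frac{x_1-u_0-s_0x_2}{\epsilon},x_2\Big),\Big(\frac{y_1-s_0y_2}{\epsilon},y_2\Big)\Big).$$
So Proposition 2.1(i) and Lemma 2.1(i) show that $G_\epsilon\in\mathcal C_{2,4}(K)$ for all small $\epsilon$. By Lemma 2.1(ii),
$$\ell_{\xi_0+\epsilon(\tau,u,s)}(G_\epsilon)=\big\langle T_{t_0,\epsilon}^T\lambda(t_0+\epsilon\tau),\,H_{G^*}((u,0),(s,1))\big\rangle\to\psi(\tau,u,s).$$
Lemma 3.1 now implies that $\psi$ is a sum of squares. This contradicts Proposition 2.1(ii). $\square$

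*Remark 3.1* (Sharpness) If $n=1$ or $d\le3$, then the theorem fails for $K=L$. To see this, note that an $L$-convex map of degree at most three is quadratic, because $L$ is pointed. Recall also that a positive semidefinite univariate matrix polynomial is a sum of squares [14, Section 7]. Apply this in the variable $x$ when $n=1$, and in the variable $\tau$ when $d\le3$. In both cases we obtain
$$\mathcal S_{n,d}(L)=\mathcal C_{n,d}(L)=\{G:\deg G\le d,\ \langle\mu(\tau),H_G(x,y)\rangle\in\Sigma^2[\tau,x,y]\},$$
which is semidefinite representable.

We now turn to the uniform test of [5, Definition 2.2]. Suppose that $K=K^\oplus=\{a\circ a:a\in\mathbb R^m\}$ for a commutative bilinear operation $\circ$ on $\mathbb R^m$. A map $G$ is *uniformly $K$-SOS-convex* if $\langle a\circ a,H_G(x,y)\rangle\in\Sigma^2[a,x,y]$. A cone in $\mathbb R^m$ is *simplicial* if it is linearly isomorphic to $\mathbb R^m_+$.

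**Corollary 3.1** (Exactness of the uniform test) *Let $K=K^\oplus=\{a\circ a:a\in\mathbb R^m\}$, and let $n\ge2$ and $d\ge4$. Then every map in $\mathcal S_{n,d}(K)$ is uniformly $K$-SOS-convex if and only if $K$ is simplicial.*

*Proof* Let $K$ be simplicial, with generators $k_1,\dots,k_m$. Then $a\circ a=\sum_jq_j(a)k_j$, where each $q_j$ is a nonnegative quadratic form. For $G\in\mathcal S_{n,d}(K)$, it follows that $\langle a\circ a,H_G\rangle=\sum_jq_j(a)\langle k_j,H_G\rangle$ is a sum of squares.

Conversely, the uniformly $K$-SOS-convex maps of degree at most $d$ form a semidefinite representable subset of $\mathcal S_{n,d}(K)$. If the two sets agree, then $K$ is polyhedral by Theorem 3.1. Being self-dual, $K$ is pointed and has nonempty interior. So it has linearly independent inner facet normals $\nu_1,\dots,\nu_m$.

The quadratic form $\langle\nu_j,a\circ a\rangle$ is nonnegative. The map $a\mapsto a\circ a$ sends its kernel onto a facet, so this kernel has dimension at least $m-1$. Hence $\langle\nu_j,a\circ a\rangle=l_j(a)^2$ for a linear form $l_j$. The image of $a\mapsto(l_1(a)^2,\dots,l_m(a)^2)$ is linearly isomorphic to $K$, and so it has nonempty interior. Therefore the $l_j$ are linearly independent, and the image is $\mathbb R^m_+$. $\square$

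## 4 Complexity of Conic SOS-Convexity for a Fixed Cone

In this section we show that, for a fixed cone, the obstruction is also computational. We reduce from the NP-complete problem SUBSET SUM [15]: given positive integers $a_1,\dots,a_N,b$, decide whether $\sum_ka_k\sigma_k=b$ for some $\sigma\in\{0,1\}^N$. If so, we call the instance *solvable*.

The first step is a form of the NP-hardness of quadratic programming with one negative eigenvalue [16]. We derive the form that we need from the fact that a planar projection of the Klee–Minty cube can show all of its vertices [17].

**Lemma 4.1** *From an instance of SUBSET SUM one can compute, in polynomial time, a rational $\delta\in(0,1)$ and a convex quadratic polynomial $\Phi$ in $w=(z,u,v)\in\mathbb R^{3N}$, with rational coefficients, such that:*

- (i) *if the instance is solvable, then $\Phi(w)\le z_N^2-\delta$ for some $w\in[0,1]^{3N}$;*
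- (ii) *otherwise, $\Phi(w)\ge z_N^2$ for all $w\in\mathbb R^{3N}_+$.*

*Proof* Put
$$S=\sum_ka_k,\quad\kappa=\frac1{8S^2},\quad c_k=\kappa^{2(N-k)},\quad\delta=\frac{c_1}{64S^2},\quad M=2+\frac N{4\delta}.$$
With $z_0=0$, let $U_k=z_k-\kappa z_{k-1}$, $V_k=1-z_k-\kappa z_{k-1}$ and $r=\sum_ka_kz_k-b$. Define
$$\Phi=\sum_{k=1}^Nc_k\big[U_k+M(U_k-u_k)^2+M(V_k-v_k)^2\big]+c_1r^2-2\delta .$$
Since $U_kV_k=U_k-z_k^2+\kappa^2z_{k-1}^2$, a telescoping sum gives
$$\Phi-z_N^2=\sum_{k=1}^Nc_k\Theta_k+c_1r^2-2\delta,\qquad\Theta_k:=U_kV_k+M(U_k-u_k)^2+M(V_k-v_k)^2.\tag{6}$$

(i) Let $\sigma$ be a solution. Recursively set $z_k=\kappa z_{k-1}$ if $\sigma_k=0$, and $z_k=1-\kappa z_{k-1}$ if $\sigma_k=1$. Put $u_k=U_k$ and $v_k=V_k$. Then $w\in[0,1]^{3N}$, every $\Theta_k$ vanishes, and $|z_k-\sigma_k|\le\kappa$. So $c_1r^2\le c_1\kappa^2S^2=\delta$, and (i) follows from (6).

(ii) Let $w\ge0$ and $d_k=\min\{|U_k|,|V_k|\}$. If $U_kV_k\ge0$, then $\Theta_k\ge d_k^2$. Otherwise, one of $U_k,V_k$ equals $-\alpha<0$. The other is at most $1+\alpha$, because $U_k+V_k\le1$. As $u_k,v_k\ge0$, we then have
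$$\Theta_k\ge-\alpha(1+\alpha)+M\alpha^2\ge\alpha^2-\frac1{4(M-2)}\ge d_k^2-\frac\delta N .$$
Since $c_1\le c_k\le1$, it follows from (6) that
$$\Phi-z_N^2\ge c_1\Big(\sum_kd_k^2+r^2\Big)-3\delta .$$

Suppose that the left-hand side is negative. Then $|r|$ and all the $d_k$ are less than $1/(4S)$. By the definition of $d_k$, there are $\sigma_k\in\{0,1\}$ with $|z_k-\sigma_k|\le d_k+\kappa z_{k-1}$. By induction, $z_k\le2$ for all $k$. Hence
$$\Big|\sum_ka_k\sigma_k-b\Big|\le\frac1{4S}+S\Big(\frac1{4S}+2\kappa\Big)<1,$$
and so the instance is solvable. $\square$

Next, we encode $\Phi$ in a quartic map. The last step of the construction, from a biquadratic form to a quartic form, follows [1, Theorems 2.3 and 2.5].

**Proposition 4.1** (Hardness for the second-order cone) *From an instance of SUBSET SUM one can compute, in polynomial time, a rational $\eta>0$ and a homogeneous quartic map $G:\mathbb R^{6N+2}\to\mathbb R^3$, with rational coefficients, such that:*

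- (i) *if the instance is solvable, then $G$ is not $L_{1+\eta}$-convex;*
- (ii) *otherwise, $G$ is $L$-SOS-convex.*

*Proof* Take $\Phi$ and $\delta$ from Lemma 4.1, and put $l=3N$ and $\eta=\delta/4$. Let
$$\Phi_\tau(w)=\Phi(w)-2\tau z_N+\tau^2,\qquad q_\tau(w_0,w)=w_0^2\,\Phi_\tau(w/w_0).$$
The entries of the symmetric matrix of $q_\tau$ are polynomials of degree at most two in $\tau$. By summing absolute values of coefficients, we compute an integer $\Gamma$ such that these entries are bounded in absolute value by $\Gamma_\tau:=\Gamma(1+\tau^2)$. For $\xi,\zeta\in\mathbb R^{l+1}$, define the biquadratic form
$$B_\tau(\xi,\zeta)=q_\tau(\xi_0\zeta_0,\dots,\xi_l\zeta_l)+\Gamma_\tau\sum_{j=1}^l(\xi_0\zeta_j-\xi_j\zeta_0)^2 .$$
For $x=(\xi,\zeta)$ and $y=(\xi',\zeta')$, we have
$$H_{B_\tau}(x,y)=2B_\tau(\xi',\zeta)+2B_\tau(\xi,\zeta')+(\xi\otimes\xi')^TC_\tau(\zeta\otimes\zeta'),$$
where the matrix $C_\tau$ has degree at most two in $\tau$. In the same way as before, we compute an integer $\Lambda$ such that $\|C_\tau\|_2\le8\Lambda_\tau$, where $\Lambda_\tau:=\Lambda(1+\tau^2)$.

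By (2), there is a unique map $G$ with
$$\langle\mu(\tau),G\rangle=B_\tau(\xi,\zeta)+\Lambda_\tau(\|\xi\|^4+\|\zeta\|^4)\quad\text{for all }\tau .$$
It satisfies
$$\begin{aligned}\langle\mu(\tau),H_G(x,y)\rangle={}&2B_\tau(\xi',\zeta)+2B_\tau(\xi,\zeta')+8\Lambda_\tau\big(\langle\xi,\xi'\rangle^2+\langle\zeta,\zeta'\rangle^2\big)\\&+\Big[4\Lambda_\tau\big(\|\xi\otimes\xi'\|^2+\|\zeta\otimes\zeta'\|^2\big)+(\xi\otimes\xi')^TC_\tau(\zeta\otimes\zeta')\Big].\end{aligned}\tag{7}$$
The bracket is a positive semidefinite quadratic form in $(\xi\otimes\xi',\zeta\otimes\zeta')$, and so it is a sum of squares.

(i) Take $w$ from Lemma 4.1(i). Let $\xi=(1,\sqrt{w_1},\dots,\sqrt{w_l})$ and $h=H_G((\xi,0),(0,\xi))$. By (7), $\langle\mu(\tau),h\rangle=2B_\tau(\xi,\xi)=2\Phi_\tau(w)$ for all $\tau$. So
$$h=(1+\Phi(w),\,2z_N,\,1-\Phi(w)).$$
Thus $h_1\le2$ and $h_2^2+h_3^2-h_1^2=4(z_N^2-\Phi(w))\ge4\delta$. If $h\in L_{1+\eta}$, then $h_1\ge0$ and $4\delta\le(2\eta+\eta^2)h_1^2\le12\eta=3\delta$, which is impossible.

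(ii) Fix $\tau$. The convex quadratic polynomial $\Phi_\tau=(\Phi-z_N^2)+(z_N-\tau)^2$ is nonnegative on $\mathbb R^l_+$. By the Frank–Wolfe theorem, it attains its minimum there at some $w^*$. The vector $\nu=\nabla\Phi_\tau(w^*)$ satisfies $\nu\ge0$ and $\nu^Tw^*=0$. Expanding about $w^*$ and homogenizing, we obtain
$$q_\tau=\tilde q+w_0\,\nu^Tw,$$
where $\tilde q$ is a positive semidefinite quadratic form.

The matrices of $\tilde q$ and $q_\tau$ have the same diagonal. So all entries of the matrix of $\tilde q$ are bounded by $\Gamma_\tau$ in absolute value, and $\nu_j\le4\Gamma_\tau$. Consequently,
$$B_\tau=\tilde q(\xi_0\zeta_0,\dots,\xi_l\zeta_l)+\sum_{j=1}^l\Big[\frac{\nu_j}4(\xi_0\zeta_j+\xi_j\zeta_0)^2+\Big(\Gamma_\tau-\frac{\nu_j}4\Big)(\xi_0\zeta_j-\xi_j\zeta_0)^2\Big]$$
is a sum of squares. By (7), so is $\langle\mu(\tau),H_G\rangle$. The vectors $\mu(\tau)$ generate $L^\oplus$ as a closed convex cone, and the cone of quartic sums of squares is closed. Hence $G$ is $L$-SOS-convex. $\square$

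A set is *semialgebraic over $\mathbb Q$* if it is defined by a finite Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 4.1** (Hardness for a fixed non-polyhedral cone) *Fix a non-polyhedral closed and convex cone $K\subseteq\mathbb R^m$ that has nonempty interior and is semialgebraic over $\mathbb Q$. From an instance of SUBSET SUM one can compute, in polynomial time, a homogeneous quartic map with rational coefficients that is not $K$-convex if the instance is solvable, and is $K$-SOS-convex otherwise. In particular, recognizing $K$-SOS-convex quartic maps is co-NP-hard.*

*Proof* Take $G$ and $\eta$ from Proposition 4.1. Let $\mathcal T_\eta$ be the set of $m\times3$ matrices $T$ such that, for all unit vectors $v$,
$$v\in L\ \Rightarrow\ Tv\in\operatorname{int}K,\qquad\qquad v\notin\operatorname{int}L_{1+\eta}\ \Rightarrow\ Tv\notin K .$$
Let $T\in\mathcal T_\eta$. If $G$ is not $L_{1+\eta}$-convex, then $TG$ is not $K$-convex. If $G$ is $L$-SOS-convex, then $TG$ is $K$-SOS-convex, because $T^T(K^\oplus)\subseteq L^\oplus$. So it remains to compute a rational point of $\mathcal T_\eta$.

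The set $\mathcal T_\eta$ is open, by compactness. To see that it is nonempty, choose $\theta\in(0,1)$ with $\theta(1+\eta)>1$. Put $D=\operatorname{diag}(1,\theta,\theta)$ and $T=T_{t,\epsilon}D$, with $T_{t,\epsilon}$ from Lemma 2.1 and $t\in J$ fixed. The first implication holds for small $\epsilon$ by Lemma 2.1(i).

For each unit vector $v\notin\operatorname{int}L_{1+\eta}$, we have $Dv\notin L$. By compactness, there are finitely many $\tau_i$ and a number $c>0$ such that $\min_i\langle\mu(\tau_i),Dv\rangle\le-c$ for all such $v$. Lemma 2.1(ii) then gives $\min_i\langle\lambda(t+\epsilon\tau_i),Tv\rangle<0$ for all such $v$, once $\epsilon$ is small. This proves the second implication.

By quantifier elimination, membership of $T$ in $\mathcal T_\eta$ is determined by the signs of finitely many integer polynomials in $(\eta,T)$, which depend only on $K$. Substitute the given $\eta$, and let $\Pi(T)$ be the product of those polynomials that do not become identically zero. Being open and nonempty, $\mathcal T_\eta$ contains a connected component of $\{T:\Pi(T)\ne0\}$.

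The degree of $\Pi$ is bounded and the number $3m$ of variables is fixed. So cylindrical algebraic decomposition [18] finds a rational point in every such component, in time polynomial in the bit size of $\eta$. Testing the signs at these points yields the required $T$. $\square$

*Example 4.1* Theorem 4.1 applies to each second-order cone in $\mathbb R^m$ with $m\ge3$, and to each cone of positive semidefinite matrices of order at least two. It also applies to each $p$-order cone in $\mathbb R^m$ with $m\ge3$ and rational $p\in(1,\infty)$. In particular, recognizing matrix SOS-convexity of $2\times2$ quartic matrix polynomials is co-NP-hard.

*Remark 4.1* (Approximate tests) Theorem 4.1 does not assert hardness in the strong sense, and the gap $\eta$ in Proposition 4.1 is exponentially small. Approximate tests remain available. If $K_j$ is the cone over a regular $j$-gon circumscribed about the unit disc, then
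$$\mathcal S_{n,d}(L)\subseteq\mathcal S_{n,d}(K_j)\subseteq\mathcal S_{n,d}(L_{1/\cos(\pi/j)}).$$
So $O(\eta^{-1/2})$ scalar SOS-convexity tests distinguish the $L$-SOS-convex maps from those that are not $L_{1+\eta}$-SOS-convex.

## 5 Conclusions

We showed that, from two variables and degree four onwards, conic SOS-convexity has an exact semidefinite description only for polyhedral cones. We also showed that recognizing it is co-NP-hard for each fixed non-polyhedral cone with nonempty interior that is semialgebraic over $\mathbb Q$. Thus, for non-polyhedral cones, any semidefinite test for the hypothesis of the exact relaxation theorems of [5] must, in this range, give up exactness. It would be interesting to know the smallest size of a semidefinite test of prescribed accuracy when $n$ and $d$ are fixed.
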